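# Approximate Infinite-Horizon Verification of Probabilistic Knowledge-Based Programs with Posterior-Deterministic Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic knowledge-based program (PKBP) controls a partially observable Markov decision process (POMDP) by comparing its beliefs with thresholds. Such programs are known to be verifiable at a finite horizon. We remove the horizon for programs whose loops contain only *posterior-deterministic* actions, a class which includes noisy sensing and deterministic effects. If the numerical tests have irrational thresholds, the probability of termination, or of any ω-regular property, can be computed to any precision. For flat POMDPs, polynomial space suffices outside a set of thresholds of exponentially small measure. Approximation becomes undecidable with any one rational threshold in $(0,1)$. It also becomes undecidable, for all thresholds in $(0,1)$, if any one other action is added to the class. Our main tool is a finite approximation which is close in total variation on infinite runs. It also shows that approximating the optimal reachability value of a flat posterior-deterministic POMDP is EXPTIME-complete, where the previous upper bound was 3EXPTIME.

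## 1 Introduction

An agent in a POMDP does not see the state, but it can maintain a belief about it. Many natural policies are phrased in terms of this belief, such as *keep listening until one door is safe enough, then open it*. Lang and Zanuttini [2015] turned such descriptions into a language, PKBPs, so that an expert could write a policy and a machine could check it. They proved that checking at a finite horizon, given in unary, is in PSPACE. They left termination open.

A finite horizon does not tell the expert whether a loop will end. Unfolding the program gives lower bounds on its termination probability, but no sign of when these are accurate. Discretizing beliefs meets two further obstacles. Rounding errors may accumulate forever, and an arbitrarily small error may change the outcome of a test.

We overcome both obstacles when the actions inside loops are posterior-deterministic (PD), which means that the current state and the observation determine the next state. Actions outside loops are unrestricted. Our results are the following.

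- **Verification.** For programs with PD loops, we compute certified intervals for the probability of any ω-regular property. They shrink to a point whenever the numerical thresholds are irrational. For flat POMDPs, they reach a given precision in polynomial space, outside a set of thresholds of exponentially small measure (Theorem 5.1).
- **A polynomial horizon.** Suppose that loops only sense, with probabilities having a polynomially bounded common denominator. Outside a small set of thresholds, the program then stops within polynomially many steps or never, up to an exponentially small probability. This holds for factored POMDPs (Theorem 6.1).
- **Planning.** For flat POMDPs with only PD actions, approximating the optimal reachability value is EXPTIME-complete (Theorem 7.1). This lowers the bound of Fijalkow *et al.* [2026] by two exponentials.
- **Limits.** Every rational threshold in $(0,1)$ makes approximation undecidable. So does every enlargement of the class of PD actions. Exact almost-sure termination is undecidable with sensing alone, throughout an open set of thresholds and sensor accuracies (Section 8).

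Section 2 fixes notation and Section 3 reviews earlier work. Section 4 builds the finite approximation. Sections 5 to 7 apply it, or the idea behind it, to verification, factored representations and planning. Section 8 gives the negative results, and Section 9 concludes.

## 2 Preliminaries

A POMDP $\Pi=(S,\mathbf b^0,A,\Omega,T,O)$ has finite sets of states, actions and observations, and rational probabilities. We write $k=|S|$ and

$$M_{a,o}(s,s')=T(s,a,s')\,O(s,a,s',o)$$

for the probability that action $a$, taken in $s$, leads to $s'$ and produces $o$. Beliefs are row vectors. The progression $\mathrm{Prog}(\mathbf b,a,o)$ is $\mathbf bM_{a,o}$, normalized.

A *policy* $\sigma$ maps histories of actions and observations to actions. It induces a law $\Pr^\sigma$ on *runs* $(s^t,a^t,o^t)_{t\ge0}$, and $\mathbf b^t$ denotes the belief at time $t$. We write $d$ for total variation distance, both between beliefs and between laws.

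A *flat* POMDP is given by tables of numbers in binary. A *factored* one has Boolean state variables and is given by Bayesian networks, as in [Lang and Zanuttini, 2015].

**Definition 1.** An action $a$ is *posterior-deterministic* (PD) if, for each $o$, every row of $M_{a,o}$ has at most one nonzero entry. It is a *sensing* action if these matrices are diagonal.

The term PD is from Fijalkow *et al.* [2026]. An action with deterministic effects is PD, however noisy its observations. So is a stochastic action whose observation reveals which effect occurred.

For a PD action, let $w_{a,o}(s)$ be the sum of row $s$ of $M_{a,o}$. Let $\Delta\in(0,1]$ be the largest number such that, for all PD actions $a$ and all $o,s,s'$,

$$w_{a,o}(s')<w_{a,o}(s)\quad\Longrightarrow\quad w_{a,o}(s')\le(1-\Delta)\,w_{a,o}(s).$$

Then $\log(1/\Delta)$ is polynomial in the size of a flat POMDP.

**Programs** A PKBP $\pi$ is built from actions by sequence, **if** and **while**. Its conditions are Boolean combinations of tests, which we divide into two kinds.

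- A *knowledge test* is $P(\varphi)>0$, where $\varphi$ describes a set of states. It depends only on the support of the belief.
- A *numerical test* is $E\bowtie\theta$, with $\bowtie\in\{<,\le,\ge,>\}$. The expression $E$ is built by sums and products from terms $P(\varphi)$ and rational constants. We call $\theta$ its *threshold*.

Conditions on thresholds concern numerical tests only. A comparison $P(\varphi)\le P(\psi)$ is a numerical test with threshold $0$. We allow real thresholds, which algorithms access through rational approximations and which do not count towards the size $|\pi|$.

Let $L\ge1$ bound the absolute values of the expressions and their Lipschitz constants for $d$. Induction on expressions gives such an $L$ with polynomially many bits.

Let $\ell$ be the number of occurrences of actions in $\pi$. The occurrence executed next is determined by the previous one and by the current truth values of the tests. Let $t_{\rm stop}\le\infty$ be the number of actions executed before $\pi$ stops, with $t_{\rm stop}=\infty$ if it never does. To make runs infinite, we pad them with an idle sensing action: *stop* after termination, and *hang* if the program loops without acting.

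**Definition 2.** A PKBP has *PD loops* (resp. *sensing loops*) if every action occurring inside a **while** is PD (resp. sensing).

Such a program executes at most $\ell$ other actions in any run.

**Example 2.1.** *Variable $t_i$ says that there is a tiger behind door $i$, and these variables are initially independent. We use the sensor of Lang and Zanuttini: $listen_i$ produces a roar with probability $1/2$ if $t_i$ holds, and silence otherwise. Silence thus halves the odds of $t_i$. The following program has sensing loops, and it may run forever if both doors hide a tiger.*

> **while** $P(t_1)>\theta_1\wedge P(t_2)>\theta_1$ **do**
> &emsp;[ **if** $P(t_1)-P(t_2)\le\theta_2$ **then** $listen_1$ **else** $listen_2$ ];
> **if** $P(t_1)\le\theta_1$ **then** $open_1$ **else** $open_2$

## 3 Related Work

Nonprobabilistic knowledge-based programs have finitely many knowledge states, and their verification is decidable even with loops [Lang and Zanuttini, 2012]. For probabilistic belief programs in the situation calculus, Liu and Lakemeyer [2022] prove undecidability results, together with decidability for bounded temporal properties. Gürtler and Kaminski [2025] develop a language and reasoning methods for programs which maintain beliefs. We know of no earlier approximation algorithm with guaranteed convergence for unbounded properties of PKBPs with noisy sensing.

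Optimal reachability values of general POMDPs cannot be approximated [Madani *et al.*, 2003]. Belief grids provide bounds [Lovejoy, 1991; Bork *et al.*, 2020], which therefore need not converge. Positive results are known for multiple-environment MDPs, whose hidden component is static [Raskin and Sankur, 2014; Chatterjee *et al.*, 2025].

The closest work is that of Fijalkow *et al.* [2026], who introduce PD POMDPs and approximate their reachability value in 3EXPTIME. These works exploit the fact that informative observations eventually separate hypotheses, so that negligible ones can be discarded. We use the same idea, which is classical in sequential testing [Chernoff, 1959]. What we add is a single finite model which approximates the whole law of the run under every policy, and an analysis of tests. Approximating optimal values does not by itself allow one to evaluate a program, as Proposition 8.1 shows.

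The use of a margin around a threshold goes back to Rabin [1963], and the use of robustness to regain decidability was advocated by Fränzle [1999]. Chazelle [2018] perturbs thresholds in piecewise linear Markov systems without observations. We do not assume a margin, but derive one which holds with high probability.

## 4 Execution with Finite Precision

Call a policy *$\ell$-bounded* if it takes at most $\ell$ non-PD actions along each history. Fix $\ell\ge0$ and a rational $\delta\in(0,1)$, and put

$$\tau=\frac1{\lceil 2k(\ell+1)/\delta\rceil},\qquad \Lambda=k\lceil\log_2(1+1/\tau)\rceil,\qquad I=(\ell+1)\Big(1+\frac{64\Lambda}{\Delta^2}\Big).$$

Let $N$ be the least multiple of $1/\tau$ with $N\ge 2kI/\delta$.

**Monitors** Given a belief $\mathbf b$, let $s^*$ be its first state of maximal probability. *Pruning* sets every entry below $\tau$ to zero and gives the removed mass to $s^*$. *Rounding* additionally rounds all entries other than $s^*$ down to multiples of $1/N$, again giving the difference to $s^*$. After either operation, all nonzero entries are at least $\tau$.

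Let $\rho$ be one of these two operations. The corresponding *monitor* is

$$\mathbf c^0=\rho(\mathbf b^0),\qquad \mathbf c^{t+1}=\rho(\mathrm{Prog}(\mathbf c^t,a^t,o^t)).$$

Its support is contained in that of $\mathbf b^t$. If $o^t$ is impossible under $\mathbf c^t$, the monitor *fails*. From then on we put $\mathbf c=0$ and $d(\mathbf b,\mathbf c)=1$.

A step is *active* if its action is not PD, or if $w_{a^t,o^t}$ is not constant on the support of $\mathbf c^t$. An inactive step at which the monitor does not fail only relocates and merges entries, so $\rho$ has no effect after it.

**The modified process** We define a process $\widehat\Pi$ in which the monitor is exact. It evolves like $\Pi$, with one change. Whenever the monitor replaces a belief $\mathbf p$ by $\rho(\mathbf p)$, a hidden state $s\ne s^*$ is *moved* to $s^*$ with probability $1-\rho(\mathbf p)(s)/\mathbf p(s)$. Moves are not observed.

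By induction, $\mathbf c^t$ is the conditional law of $s^t$ given the history in $\widehat\Pi$. With rounding, the belief MDP of $\widehat\Pi$ therefore has at most $(N+1)^k$ states. We write $\widehat\Pr^\sigma$ for the law of the runs of $\widehat\Pi$.

**Theorem 4.1.** *For either monitor and every $\ell$-bounded policy $\sigma$:*

1. *the expected number of active steps in $\widehat\Pi$ is at most $I-1$;*
2. *$d(\Pr^\sigma,\widehat\Pr^\sigma)\le\delta$;*
3. *for all $\gamma\in(0,1)$, $\Pr^\sigma\big(\exists t:\ d(\mathbf b^t,\mathbf c^t)>\gamma\big)\le2\delta/\gamma$.*

*Proof.* (1) Let $f(x)=\ln(1+x/\tau)$ and $\Psi(\mathbf c)=\sum_s f(\mathbf c(s))$, so that $0\le\Psi\le\Lambda$. Since $f$ is concave and $f(0)=0$, neither merging entries nor moving mass to a largest entry increases $\Psi$. In particular, $\rho$ does not increase it.

Consider a PD action $a$ taken at $\mathbf c^t=\mathbf c$. Observation $o$ has probability $q_o=\sum_s\mathbf c(s)w_{a,o}(s)$. For $q_o>0$ and $s$ in the support of $\mathbf c$, put

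$$r_o(s)=\frac{w_{a,o}(s)}{q_o},\qquad y_o(s)=\frac{\mathbf c(s)}{\mathbf c(s)+\tau}\,(r_o(s)-1).$$

Progression multiplies $\mathbf c(s)$ by $r_o(s)$, and then relocates and merges entries. The multiplication changes $f(\mathbf c(s))$ by $\ln(1+y_o(s))$. Moreover $\sum_o q_oy_o(s)=0$. Hence, given the history,

$$\mathbb E[\Psi(\mathbf c^{t+1})]\le\Psi(\mathbf c)-\sum_o q_o\sum_s\big(y_o(s)-\ln(1+y_o(s))\big).$$

All the subtracted terms are nonnegative. If $o$ makes the step active, then $r_o(s')\le(1-\Delta)r_o(s)$ for two states in the support. One of these two numbers differs from $1$ by at least $\Delta/2$. Since nonzero entries are at least $\tau$, the corresponding $y$ satisfies $|y|\ge\Delta/4$, and so $y-\ln(1+y)\ge\Delta^2/64$.

Each non-PD step raises $\Psi$ by at most $\Lambda$. Summing over time, the expected number of active PD steps is at most $64(\ell+1)\Lambda/\Delta^2$. Adding the $\ell$ other steps gives $I-1$.

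(2) Couple $\Pi$ and $\widehat\Pi$ so that they agree until the first move. Given the history, an application of $\rho$ causes a move with probability equal to the mass it transfers. This is at most $k/N$, plus $\tau$ for each deleted entry.

The operation has an effect only initially and after active steps. PD steps never increase the size of the support, so at most $k(\ell+1)$ entries are deleted in a run. The probability of any move is thus at most $kI/N+k(\ell+1)\tau\le\delta$.

(3) Let $u$ be the first time with $d(\mathbf b^u,\mathbf c^u)>\gamma$, and let $D=\{s:\mathbf b^u(s)>\mathbf c^u(s)\}$. Put $X=\mathbf 1[s^u\in D]$ and $Y=\mathbf c^u(D)$, with $X=Y=0$ if $u=\infty$.

In $\widehat\Pi$, the variables $X$ and $Y$ have equal expectations. In $\Pi$, we have $\mathbb EX-\mathbb EY\ge\gamma\Pr^\sigma(u<\infty)$. Both take values in $[0,1]$, so by (2) each expectation differs by at most $\delta$ between the two processes. $\square$

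**Example 4.2 (cont'd).** *Repeated silence at door 1 produces infinitely many distinct beliefs. The monitor eventually deletes all states satisfying $t_1$. Further silences at that door are then inactive and add no error.*

Theorem 4.1 removes the first obstacle. For the second, we need to know where the exact beliefs can lie.

**Proposition 4.3.** *For each integer $J\ge1$ there is a set $V_J$ of beliefs, depending only on $\Pi,\ell,J$, with $|V_J|\le(J+1)^{g}$ for some $g$ polynomial in $\ell$ and the flat size of $\Pi$. For all $\delta,\gamma$ as above and every $\ell$-bounded $\sigma$,*

$$\Pr{}^\sigma\big(\exists t:\ d(\mathbf b^t,V_J)>\gamma\big)\le I/J+3\delta/\gamma.$$

*Proof.* Suppose that the matrices $M_{a,o}$ have $m$ distinct nonzero entries. Call a matrix *simple* if each row has at most one nonzero entry, and this entry is a product of at most $J$ of those numbers. There are at most $(1+k(J+1)^m)^k$ simple matrices.

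Let $V_J$ consist of the normalizations of all nonzero vectors

$$\mathbf b^0W_0M_1W_1\cdots M_iW_i\qquad(i\le\ell),$$

where the $W_j$ are simple and the $M_j$ are among the $M_{a,o}$. The size bound follows.

Use the pruning monitor. Pruning and inactive steps act on it as $0/1$ matrices with at most one $1$ per row. A product of such matrices and at most $J$ matrices of PD actions is simple. So the monitor stays in $V_J$ if it does not fail and there are at most $J$ active steps. By Theorem 4.1(1), this has probability at least $1-I/J$ in $\widehat\Pi$. Parts (2) and (3) give the claim. $\square$

**Proposition 4.4.** *Under an $\ell$-bounded policy, almost surely every belief in the closure of $\{\mathbf b^t:t\ge0\}$ is rational.*

*Proof.* For $t\ge u$, let $\beta_u^t$ be the law of $s^u$ given the history up to time $t$. This is a bounded martingale in $t$, so almost surely it converges for every $u$. Take such a run, and take $u$ later than its last non-PD action.

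From time $u$ on, the current state is a function of $s^u$ and the history. If $s,s'$ lie in the support of $\beta_u^\infty$, the ratio $\beta_u^t(s)/\beta_u^t(s')$ has a positive finite limit. Each change multiplies or divides this ratio by a number at most $1-\Delta$. It is therefore eventually constant, and so $\beta_u^\infty$ is rational.

Each $\mathbf b^t$ is rational. For $t\ge u$, it is the image of $\beta_u^t$ under one of the finitely many maps $S\to S$. Every accumulation point is thus an image of $\beta_u^\infty$ under such a map. $\square$

## 5 Verification

A *property* is a set of runs given by a deterministic parity automaton reading the triples $(s^t,a^t,o^t)$. Examples are termination, termination in a goal state, and avoiding a set of states forever.

**Theorem 5.1.** *There is an algorithm which takes a flat POMDP, a PKBP with PD loops, a property and an integer $r\ge1$, and returns an interval containing the probability of the property. It uses space polynomial in $r$ and the input size, and reads polynomially many bits of each threshold. Moreover:*

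1. *If all thresholds are irrational, the length of the interval tends to $0$ as $r\to\infty$. The probability can hence be computed to any precision.*
2. *Given rational $\varepsilon,\eta\in(0,1)$, one can choose $r$ polynomial in the input size and $\log(1/\varepsilon\eta)$ so that the length is at most $\varepsilon$, provided no threshold lies in a certain set of Lebesgue measure at most $\eta$. This set does not depend on the thresholds.*

*Proof.* Put $\gamma=2^{-r}$ and use the rounding monitor with $\delta=\gamma^2$. Replace each threshold $\theta$ by a rational $\tilde\theta$ within $\gamma$ of it. Let $\hat\pi$ follow the text of $\pi$, evaluating numerical tests on $\mathbf c^t$ with the thresholds $\tilde\theta$, and knowledge tests on the support of $\mathbf b^t$. It stops if the monitor fails. Both $\pi$ and $\hat\pi$ are $\ell$-bounded.

Call time $t$ *near* if the monitor has not failed and $|E(\mathbf c^t)-\tilde\theta|\le2L\gamma$ for some numerical test. Call it *far* if $d(\mathbf b^t,\mathbf c^t)>\gamma$.

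*The algorithm.* Running $\hat\pi$ in $\widehat\Pi$ gives a finite Markov chain. Its state records the last action occurrence, $s^t$, $\mathbf c^t$, the support of $\mathbf b^t$ and the state of the automaton. In this chain, let $p$ be the probability of the property and $x$ the probability that some time is near. We return the interval with endpoints $p\pm(x+4\gamma)$, rounded outwards to multiples of $\gamma$.

States of the chain have polynomially many bits, and its transition probabilities are computable in polynomial time. Computing $p$ and $x$ requires graph reachability, to find the bottom components, and the solution of rational linear systems. These tasks are in NC [Csanky, 1976], hence in space polylogarithmic in the size of the chain [Borodin, 1977]. Recomputing entries of the chain on demand gives polynomial space.

*Soundness.* Let $Z$ be the event that some time is near or far. Before the first such time, all tests have the same values for $\pi$ and $\hat\pi$. So $\Pr^\pi(Z)=\Pr^{\hat\pi}(Z)$, and this number bounds $d(\Pr^\pi,\Pr^{\hat\pi})$. By Theorem 4.1 it is at most $x+\delta+2\gamma$. Applying Theorem 4.1(2) once more,

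$$d\big(\Pr{}^\pi,\widehat\Pr{}^{\hat\pi}\big)\le x+2\delta+2\gamma\le x+4\gamma .$$

*Length.* Define the *margin* $\mu$ of a run as the infimum of $|E(\mathbf b^t)-\theta|$ over all times and all numerical tests. A time which is near but not far forces $\mu\le4L\gamma$. Therefore

$$x\le\Pr{}^\pi(Z)+\delta\le\Pr{}^\pi(\mu\le4L\gamma)+3\gamma,$$

and the returned interval has length at most

$$2\Pr{}^\pi(\mu\le4L\gamma)+16\gamma.\tag{$*$}$$

For (1), Proposition 4.4 says that almost surely the beliefs lie in a compact set of rational points. On this set the continuous function $E-\theta$ has no zero, because $E$ takes rational values there. Hence $\mu>0$ almost surely, and $(*)$ tends to $0$.

For (2), take $J=\lceil4I/\varepsilon\rceil$. Exclude all reals at distance at most $5L\gamma$ from $E(\mathbf v)$, for some expression $E$ of $\pi$ and some $\mathbf v\in V_J$. For the remaining thresholds, a run which stays within $\gamma$ of $V_J$ has $\mu>4L\gamma$. By Proposition 4.3, $(*)$ is then at most $\varepsilon/2+22\gamma$.

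The excluded set has measure at most $10L|\pi|(J+1)^g2^{-r}$. Now $I$ grows only linearly with $r$. So the logarithm of this bound is at most

$$-r+g'\big(1+\log(1/\varepsilon)+\log r\big),$$

with $g'$ polynomial in the input size. A polynomial $r$ makes the measure at most $\eta$ and gives $22\gamma\le\varepsilon/2$. $\square$

The interval is correct for all thresholds, including rational ones. Only its length is at stake. The excluded set in (2) is a union of at most exponentially many intervals. So, for a given precision, perturbing the thresholds with polynomially many random digits avoids it with high probability. The guarantee then concerns the perturbed program, whose behaviour may differ from the original one.

Polynomial space cannot be improved upon, in the following sense.

**Proposition 5.2.** *For flat POMDPs, distinguishing termination probability $0$ from $1$ is PSPACE-hard, even with deterministic actions and no numerical tests.*

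*Proof.* Take a deterministic Turing machine which uses $n$ cells and loops instead of rejecting. A state $(q,i,c)$ gives a control state, an offset $i\in\mathbb Z_n$ from the head, and the symbol at that offset. The initial belief is uniform on the $n$ states which describe the initial configuration.

Each machine transition becomes an action without feedback. It updates $q$, rewrites $c$ if $i=0$, and shifts $i$. Until the machine accepts, the program reads the control state and the scanned symbol by knowledge tests and takes the matching action. $\square$

## 6 Termination with Factored Representations

For factored POMDPs, Theorem 5.1 gives exponential space after flattening. With sensing loops we can do much better, because a short horizon already decides the fate of almost all runs. Let $Q$ be a common denominator of the observation probabilities of the sensing actions. For instance, $Q=100$ if they are whole percentages.

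**Theorem 6.1.** *Let $\Pi$ be factored, let $\pi$ have sensing loops, and let $\eta\in(0,1)$. There are a set $X\subseteq\mathbb R$ of measure at most $\eta$, independent of the thresholds, and a number $g$ polynomial in the sizes of $\Pi$ and $\pi$, such that if no threshold lies in $X$, then for all integers $H\ge2$,*

$$\Pr{}^\pi(H\le t_{\rm stop}<\infty)\le\eta^{-1}H^{g}\exp\big(-H/(gQ^2)\big).$$

*Proof.* Assume $\ell\ge1$, and put $K=|A||\Omega|$ and $G=2K(\ell+1)+2$. The non-sensing steps divide a run into at most $\ell+1$ *phases*. The state is constant during each phase.

*Margins.* Sensing matrices commute. So $\mathbf b^t$ is determined by the non-sensing steps and by the number of occurrences of each pair $(a,o)$ in each phase. This leaves at most

$$(K+1)^\ell(t+1)^{K(\ell+1)}\le(t+2)^{G-2}$$

possible beliefs, whatever the thresholds. For each $t$, each such belief $\mathbf b$ and each expression $E$, put in $X$ the closed interval of radius $\eta(t+2)^{-G}/(2|\pi|)$ around $E(\mathbf b)$. The total measure is less than $\eta$.

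Let $J$ be the largest integer with $(\ell+1)^2(|A|J+1)\le H$. If $J<1$, the claimed bound is trivial for a large enough $g$. Otherwise put

$$\kappa=e^{-1/(2Q^2)},\qquad \zeta=\frac{\eta H^{-G}}{4L|A||\pi|}.$$

An action is *exhausted* once it has been used $J$ times in the current phase.

*Exhausted actions.* Fix a phase and a sensing action $a$. Partition $S$ into classes according to the law of the observation of $a$. Let $Y^t$ be the sum of $\sqrt{\mathbf b^t(C)\mathbf b^t(C')}$ over unordered pairs of distinct classes, so that $Y^t\le k$.

In expectation, a sensing step multiplies each term by $\sum_o\sqrt{\Pr(o\mid C)\Pr(o\mid C')}\le1$. When the action is $a$, the two laws are at distance at least $1/Q$, and this factor is at most $\sqrt{1-Q^{-2}}\le\kappa$. Hence $Y^t\kappa^{-n_t}$ is a nonnegative supermartingale during the phase, where $n_t$ counts the uses of $a$ in it.

When $a$ becomes exhausted, let $C_a$ be a most probable class. At that time $1-\mathbf b^t(C_a)\le Y^t$. By optional stopping, this quantity has expectation at most $k\kappa^J$, counting it as $0$ if $a$ is never exhausted. It is a nonnegative martingale for the rest of the phase, so it exceeds $\zeta$ there with probability at most $k\kappa^J/\zeta$.

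Also, each observation which is possible in the true state has probability at least $1/Q$. So the probability that $a$, once exhausted, produces an observation it has not yet produced in the phase is at most $|\Omega|(1-1/Q)^J\le|\Omega|\kappa^J$.

Call a run *good* if neither event occurs for any action or phase. The other runs have probability at most

$$(\ell+1)|A|\,(|\Omega|+k/\zeta)\,\kappa^J.$$

Since $H\ge2$, and $\log k$ and $\log L$ are polynomial, this is at most the claimed bound for a polynomial $g$.

*Good runs.* It remains to show that a good run with at least $H$ proper steps never stops. At most $\ell+(\ell+1)|A|J$ steps use an action which is non-sensing or not exhausted. So the first $H$ steps contain $\ell+1$ consecutive ones, starting at some time $u\le H-2$, which only use actions exhausted at time $u$.

Let $A'$ be the set of actions exhausted at time $u$, and let $C=\bigcap_{a\in A'}C_a$. As long as only actions of $A'$ are taken, the support of $\mathbf b^t$ and the conditional belief $\mathbf b^t(\cdot\mid C)$ remain constant, and $\mathbf b^t(C)\ge1-|A|\zeta$. Hence $d(\mathbf b^t,\mathbf b^u)\le2|A|\zeta$. By the choice of $X$ and $\zeta$, no test changes its value.

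Some action occurrence is repeated among these $\ell+1$ steps. By induction, the program repeats the intervening cycle forever. $\square$

So, outside $X$, a horizon polynomial in the input size, $Q$ and $\log(1/\varepsilon\eta)$ gives the termination probability within $\varepsilon$. Polynomially many bits of the thresholds determine the execution up to that horizon. Enumerating histories as in [Lang and Zanuttini, 2015, Proposition 7.1] then takes space polynomial in the same parameters.

Letting $\eta\to0$ gives another consequence for sensing loops. For almost all thresholds, almost-sure termination implies finite expected running time, so the total of any bounded reward collected before stopping is integrable.

## 7 Planning

If all actions are PD, then every policy is $0$-bounded, and Theorem 4.1 applies to all policies at once. The *reachability gap problem* gives a set $F\subseteq S$ and rationals $v$ and $\varepsilon>0$ in binary. It asks whether the supremum probability of reaching $F$ is at least $v+\varepsilon$ or less than $v$, given that one of these holds.

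**Theorem 7.1.** *For flat POMDPs with only PD actions, the reachability gap problem is EXPTIME-complete. An $\varepsilon$-optimal finite-state controller can be computed in exponential time.*

*Proof.* Make the states of $F$ absorbing, and let them produce a new observation *win*. This preserves the value and the PD property, and the goal becomes to observe *win*.

Use the rounding monitor with $\ell=0$ and $\delta=\varepsilon/3$, where we may assume $\varepsilon\le1$. By Theorem 4.1(2), the winning probability of every policy differs by at most $\delta$ between $\Pi$ and $\widehat\Pi$. The belief MDP of $\widehat\Pi$ has at most $(N+1)^k$ states, and $\log N$ is polynomial. Linear programming gives its value and an optimal memoryless policy in exponential time [Puterman, 1994]. Comparing that value with $v+\varepsilon/2$ decides the problem. The monitor, together with that policy, is a $2\delta$-optimal controller for $\Pi$.

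For hardness we adapt the usual simulation which checks one hidden tape cell [Reif, 1984]. Acceptance by alternating polynomial-space machines is EXPTIME-hard [Chandra *et al.*, 1981]. Take such a machine with binary choices, halting within $m$ steps, where $m$ is exponential.

Run it in rounds. The agent makes the existential choices, and fair coins make the universal ones. A rejecting round loses the game. After an accepting round, $m+2$ more coins are tossed. The agent wins if all show heads, and otherwise a new round starts. The whole game runs on a polynomial number $n$ of cells.

If the input is accepted, the agent can win almost surely. Otherwise each round is lost with probability at least $2^{-m}$ and won with probability at most $2^{-m-2}$. The agent then wins with probability at most $1/5$.

The POMDP stores the control state, the head position, a hidden uniform index $i\le n$ and the content of cell $i$. An action announces the scanned symbol and makes a choice. A false announcement about cell $i$ leads to a losing sink. Otherwise the machine proceeds according to the announcement. Coins are observed, so all actions are PD.

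Until the first false announcement, the history is independent of $i$. That announcement is therefore caught with probability $1/n$. On a rejected input, let $x\le1/5$ be the probability of winning without lying. The total winning probability is at most $x+(1-x)(1-1/n)\le1-4/(5n)$, against $1$ on an accepted input. $\square$

## 8 Undecidability

We now examine the restrictions in Theorem 5.1. We use two forms of the halting problem [Minsky, 1967]. The first concerns while-programs over a fixed number of counters. The second concerns *Minsky machines* with one register $n$, initially $1$, which can be multiplied by, tested for divisibility by, and divided by $2$ and $3$.

**Rational Thresholds** An exact tie lets a program compute with hypotheses of negligible probability.

**Proposition 8.1.** *For every rational $\theta\in(0,1)$ there is a POMDP with only sensing actions for which the following is undecidable: given a PKBP whose tests all have the form $P(\varphi)\ge\theta$, distinguish termination probability at least $0.9$ from at most $0.1$.*

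*Proof.* Use Example 2.1 with two doors per counter. Give all doors the same positive prior, so small that there is no tiger at all with probability at least $0.9$. In that event every observation is silence.

Represent a counter by the number of uses of $listen_j$ minus the number of uses of $listen_i$, where $i,j$ are its doors. A nonnegative counter is zero exactly when $P(t_j)\ge P(t_i)$.

Write $\theta=m/n$, and add an independent variable $z$ which is uniform on $\{1,\dots,n\}$ and never sensed. The formula

$$\varphi=(z<m)\vee(z=m\wedge\neg t_i)\vee(z=m+1\wedge t_j)$$

has probability $\theta+(P(t_j)-P(t_i))/n$. So $P(\varphi)\ge\theta$ is a zero test, and any counter program is simulated exactly with probability at least $0.9$. $\square$

Together with Theorem 5.1, this gives a dichotomy. Fix a computable $\theta\in(0,1)$, and consider programs with PD loops and tests $P(\varphi)\ge\theta$, over arbitrary POMDPs. *An algorithm approximating their termination probability exists if and only if $\theta$ is irrational.*

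**Exact Termination** Approximation cannot be replaced by an exact answer, even if the sensors are perturbed too. Consider independent variables $x_i$ with priors in $(0,1)$, each having two sensing actions. Action $up_i$ raises an alarm with probability $\alpha_i$ if $x_i$ is false. Action $down_i$ raises one with probability $\beta_i$ if $x_i$ is true. In all other cases they are silent.

**Proposition 8.2.** *From a Minsky machine one can compute a PKBP for such a domain, using knowledge tests and tests $P(x_i)\ge\theta_i$, with the following property. For all priors, all $\theta_i\in(0,1)$ and all $\alpha_i,\beta_i\in[1/2,3/4]$, it terminates almost surely if and only if the machine does not halt.*

*Proof.* Assume first that no alarm occurs and that the program has a finite control. Let $y_i$ be the base-2 log-odds of $P(x_i)$ minus those of $\theta_i$. The program can test $y_i\ge0$. Action $up_i$ adds some $u_i\in[1,2]$ to $y_i$, and $down_i$ subtracts some $d_i\in[1,2]$. The program does not know the ratios $r_i=u_i/d_i$, so we make them cancel.

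Call $i$ *empty* if $-2\le y_i<0$. It is emptied by going up while $y_i<0$, then down while $y_i\ge0$. Suppose that $i$ has received $m$ ups since it was empty, and that $j$ and $h$ are empty. A *transfer from $i$ to $j$ through $h$* runs

> **while** $y_i\ge0$ **do** [ $down_i$; $down_h$; **while** $y_h<0$ **do** [ $up_h$; $up_j$ ] ]

and then empties $h$. It leaves $i$ empty. If the loop executes $down_i$ and $up_j$ respectively $m'$ and $m''$ times, then $|mu_i-m'd_i|\le2$ and $|m''u_h-m'd_h|\le4$. Thus $|m''-(r_i/r_h)m|\le8$.

Transfer from 1 to 2 through 3, then from 2 to 3 through 1, then from 3 to 1 through 2. The factors multiply to

$$\frac{r_1}{r_3}\cdot\frac{r_2}{r_1}\cdot\frac{r_3}{r_2}=1.$$

The first two errors are multiplied by $r_3/r_1\le4$ and $r_3/r_2\le4$. So the last transfer requests $up_1$ between $m-72$ and $m+72$ times.

Store the register $n$ as $m=200n$ ups on variable 1. In the last transfer, the finite control intercepts the requests, and emits a pulse whenever their count reaches $100$ modulo $200$. This gives exactly $n$ pulses. The control can count them modulo $6$. It can execute $200$, $400$ or $600$ ups per pulse, or $200$ ups on every second or every third pulse. This implements all the instructions exactly.

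To remove the finite control, store its state in the signs of further $y_i$. A sign is set by repeating $up_i$ or $down_i$. One main loop performs a step of the control per iteration, until the machine halts. Each iteration also executes $up_0;down_0$ on a spare variable, which raises an alarm with probability at least $1/2$.

An alarm makes some variable known, and so permanently falsifies

$$\mathit{OK}=\bigwedge_i\big(P(x_i)>0\wedge P(\neg x_i)>0\big).$$

Add $\mathit{OK}$ to every loop condition, and call the resulting program, including its initialization, $\mathit{Sim}$. It terminates almost surely. It ends with $\mathit{OK}$ true with positive probability exactly when the machine halts. The required program is $\mathit{Sim}$, followed by an infinite loop if $\mathit{OK}$ holds. $\square$

**Other Actions** The class of PD actions is maximal for Theorem 5.1.

**Proposition 8.3.** *Let $a$ be any non-PD action on a finite state space $S_0$. From a Minsky machine one can compute a POMDP, consisting of $a$ acting on a component $S_0$ and of PD actions, and a PKBP with tests as in Proposition 8.2. For all $\theta_i\in(0,1)$, its termination probability is $1$ if the machine halts and $0$ otherwise.*

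*Proof.* Choose $s\in S_0$ and an observation after which $s$ has two possible successors, one of them $s'$. Take the product of $S_0$ with the previous domain, with $\alpha_i=\beta_i=1/2$. Add a deterministic action $prepare$, which sets the first component to $s$. Add deterministic actions $copy_i$, which set $x_i$ to the truth value of the statement $\psi$ that the first component is $s'$. These new actions give no feedback.

Let $\mathit{Redraw}$ execute the following for each $i$:

> $prepare$; **while** $\neg(P(\psi)>0\wedge P(\neg\psi)>0)$ **do** [ $prepare$; $a$ ]; $copy_i$

It terminates almost surely. It leaves the $x_i$ independent, with probabilities in a fixed finite subset of $(0,1)$. Now take

> $\mathit{Redraw}$; $\mathit{Sim}$; **while** $\neg\mathit{OK}$ **do** [ $\mathit{Redraw}$; $\mathit{Sim}$ ].

If the machine halts, each attempt succeeds with probability bounded away from $0$. Otherwise no attempt succeeds. $\square$

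One might hope that enough noise would help instead, since beliefs then forget the past exponentially fast. It does not.

**Proposition 8.4.** *Consider factored POMDPs in which all entries of all $M_{a,o}$ are positive, and the fixed program*

> **while** $P(e_3)<\theta_1$ **do** [ **if** $P(x)\ge\theta_2$ **then** $yes$ **else** $no$ ].

*It is undecidable whether its termination probability is $1$ for all $\theta_1,\theta_2\in[0.05,0.95]$ or $0$ for all of them, given that one of these holds.*

*Proof.* Given rational square matrices $A_i$ and vectors $\mathbf f,\mathbf u_0$, it is undecidable whether $\mathbf fA_w\mathbf u_0>0$ for some product $A_w$ of the $A_i$. This problem contains emptiness of probabilistic automata [Paz, 1971]. Rescale so that $\|A_i\|_\infty\le1/2$, $\|\mathbf u_0\|_\infty\le1/4$ and $\|\mathbf f\|_1\le0.01$.

The observations are the indices $i$, three digits $j=0,1,2$, *restart* and *echo*. They are drawn uniformly, independently of the current state. Each new variable is then drawn independently, with a probability which is an affine function of the old state. So the marginals of the belief follow these same affine maps.

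We identify variables with their marginals. They are a vector $\mathbf z$ and $v,v',x,e_1,e_2,e_3$. Put $\mathbf u=\mathbf z-\frac12$ and $h(y)=0.01+0.98y$. The simultaneous updates are as follows.

- $\mathbf u$ becomes $A_i\mathbf u$ on index $i$, $\mathbf u_0$ on *restart*, and $\mathbf u/2$ otherwise.
- $v$ becomes $h((j+h^{-1}(v))/3)$ on digit $j$, and $1/2$ otherwise. Also $v'$ always becomes $h(v)$.
- $x$ becomes $h(v')$ on *echo*, and $h(h(v))+\mathbf f\mathbf u$ otherwise.
- $e_1$ becomes $h(0)$ on *echo*, and $h(1)$ otherwise.
- $e_2$ becomes $h(e_1)$ on action $yes$ with *echo*, and $h(0)$ otherwise.
- $e_3$ becomes $h(e_2)$ on action $no$, and $h(0)$ otherwise.

On Boolean states, all the resulting probabilities lie in $(0,1)$. Initially $\mathbf u=\mathbf u_0$ and the other variables are false.

The marginal $e_3$ is always below $0.03$ or above $0.97$. It is high exactly after a step without *echo*, then $yes$ with *echo*, then $no$. So the program stops exactly when another observation followed by *echo* is received from a belief satisfying

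$$h(h(v))<\theta_2\le h(h(v))+\mathbf f\mathbf u.\tag{$**$}$$

Since $\mathbf u$ is always a positive multiple of some $A_w\mathbf u_0$, this is impossible for a negative instance.

Suppose instead that $c=\mathbf fA_w\mathbf u_0>0$. After *restart*, the indices of $w$ and $n$ digits, we have $\mathbf f\mathbf u=c2^{-n}$. For large $n$, suitable digits place $h(h(v))$ in $[\theta_2-3^{-n},\theta_2)$, and then $(**)$ holds. This finite block of observations, followed by a digit and *echo*, almost surely occurs unless the program has already stopped. $\square$

## 9 Conclusion

PKBPs with PD loops and irrational thresholds can be verified to any precision at an infinite horizon. For flat POMDPs and most thresholds this takes polynomial space. The reason is that PD actions only reveal or discard existing uncertainty, so a finite monitor has few occasions to round. The result extends neither to any rational threshold in $(0,1)$, nor to a larger class of actions, nor to exact almost-sure termination.

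Two questions remain. For factored POMDPs with general PD loops, we have only given an exponential-space upper bound. Also, Proposition 8.4 relies on exact relations between transition probabilities. We do not know whether verification becomes possible for positive POMDPs when these probabilities are perturbed along with the thresholds.
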